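# Tracking a Moving Minimizer with One Subgradient per Round

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a learner can track the minimizer of a changing, nonsmooth convex function in $d$ dimensions when it sees one subgradient per round. If the minimizer moves at speed at most $\varepsilon$, the minimax regret over $T$ rounds is $\Theta(\min\{\sqrt d\,(1+\varepsilon T),\sqrt{T(1+\varepsilon T)}\})$. For slow drift, the optimal loss per round is therefore $\varepsilon\sqrt d$, where the best previous guarantee was $\sqrt\varepsilon$. For an arbitrary path of unknown length $P$, our algorithm has regret $O(\sqrt d+P(\sqrt{d\log T}+\log T))$, and an almost logarithmic factor is unavoidable. The analysis extends that of the Preference Perceptron by reweighting past updates. The results also apply to contextual search and to learning drifting preferences.

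## 1 Introduction

Many systems must follow a target that moves while they search for it. After each attempt they learn a direction of improvement, but not how far away the target is. Two examples:

- **Time-Varying Optimization:** A controller chooses an operating point and measures one subgradient of the current cost. By the next measurement, the cost and its minimizer have changed.
- **Contextual Search:** A seller estimates the value of an item from its features and learns whether the estimate was too high. The buyer's linear valuation drifts between items.

In both cases one would like the total loss to be proportional to the length $P$ of the target's path. Yang et al. [4] obtain regret $O(1+P)$ when the whole function is revealed and its minimizer is unique. They obtain the same from one gradient when the functions are smooth with interior minimizers, and Mokhtari et al. [5] treat smooth, strongly convex functions. For nonsmooth functions, gradient descent gives $O(\sqrt{T(1+P)})$ [2]. This rate is optimal with noisy gradients [4] and against arbitrary comparators [3]. With exact subgradients and the minimizers as comparators, the gap between $P$ and $\sqrt{TP}$ has, to our knowledge, remained open.

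The problem lies between two solved cases. In one dimension, a target of speed $\varepsilon$ can be tracked with loss $\Theta(\varepsilon)$ per round [6]. For a *fixed* target in $d$ dimensions, work on low-regret cutting planes [7, 8, 9] recently reached the optimal regret $O(\sqrt d)$, with robustness to wrong cuts [10, 11]. Restarting such an algorithm every $n$ rounds bounds the loss per round by $O(\sqrt d/n+n\varepsilon)$, which is no better than $\sqrt\varepsilon$. Convex body chasing [12] also has guarantees linear in $P$, but there the learner sees each request before moving and pays for movement.

Our starting point is the Preference Perceptron of Shivaswamy and Joachims [1]. Every update of that algorithm is an improvement under a hidden utility vector. Its regret is therefore at most the inner product of that vector with the sum of the updates, and this sum has length $O(\sqrt T)$. Since every term is an improvement, the argument survives if the updates are reweighted *in hindsight* by factors in $[1/2,3/2]$. We find one reweighting that keeps all suffix sums short at once. Summation by parts then handles a moving target.

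We define the model next, then give the algorithm and its regret bounds, and finally the lower bounds.

## 2 Online Tracking Model

Let $W$ be a nonempty closed convex subset of the Euclidean unit ball in $\mathbf R^d$. In round $t$ the learner plays $w_t\in W$. It then receives a vector $g_t$ with $\|g_t\|\le1$, where $-g_t$ is a subgradient at $w_t$ of an unknown convex function $f_t$. The functions may be chosen adaptively. With $u_t$ a minimizer of $f_t$ on $W$, define

$$\mathrm{REGRET}_T=\sum_{t=1}^T\big(f_t(w_t)-f_t(u_t)\big).$$

By convexity, the feedback always points towards the target:

$$r_t:=g_t^\top(u_t-w_t)\ \ge\ f_t(w_t)-f_t(u_t)\ \ge\ 0. \tag{1}$$

Write $\Delta_1=u_1$ and $\Delta_t=u_t-u_{t-1}$ for $t\ge2$. The path length is $P_T=\sum_{t=2}^T\|\Delta_t\|$. For $\varepsilon\in(0,1]$, call the path *$(q,\varepsilon)$-slow* if

$$\Big(\frac1T\sum_{t=2}^T\|\Delta_t\|^q\Big)^{1/q}\le\varepsilon .$$

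Thus $q=\infty$ is a speed limit, and $q=1$ means $P_T\le\varepsilon T$. Let $\mathcal R_q(d,T,\varepsilon)$ be the minimax expected regret of randomized learners on such paths, when $W$ is the unit ball.

The letters $c,C$ denote positive absolute constants, and $x_\pm=\max\{\pm x,0\}$.

## 3 Algorithm

The algorithm in Figure 1 keeps a weight $\lambda_i$ for each past update $\tilde g_i$. It works with the weighted suffix sums

$$\theta_s(\lambda)=\sum_{i\ge s}\lambda_i\tilde g_i,$$

where the sum runs over the coordinates of $\lambda$ and an empty sum is zero. A weight starts at $1$. It is *active* while it lies in $(1/2,3/2)$, and it is *frozen* for good once it reaches an endpoint.

The inputs are numbers $\delta_s>0$, which act as guesses for $\|\Delta_s\|$. Let $\sigma$ be the uniform distribution on the unit sphere, and set $\nu_s=\sqrt d\,\delta_s\,\sigma$ and $\kappa=1/11$. Define

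$$x_s(v,\lambda)=\kappa\,v^\top\theta_s(\lambda),\qquad \pi(y)=6(y-1)^2-(y-1),$$

$$U(x,m)=e^{M}+e^{2x-M},\qquad U'(x,m):=\partial_xU(x,m)=2e^{2x-M},\qquad M=\max\{x,m\}.$$

The algorithm also stores running maxima $m_s(v)$ and numbers $a_i$. In round $t$ its potential is the following function of $\lambda\in\mathbf R^t$:

$$\Phi_t(\lambda)=\sum_{s\le t}\int U\big(x_s(v,\lambda),m_s(v)\big)\,d\nu_s(v)-\sum_{i\le t}\lambda_i\,\tilde g_i^\top z_i+\sum_{i<t}a_i\,\pi(\lambda_i). \tag{2}$$

Here $m_s$ has its value from before step 6 of round $t$.

> **Figure 1: Reweighted Perceptron.** Start with the empty vector $\lambda^0$. For $t=1,2,\dots$:
>
> 1. Set $m_t\equiv0$ and $z_t=\kappa\sum_{s\le t}\int U'\big(x_s(v,\lambda^{t-1}),m_s(v)\big)\,v\,d\nu_s(v)$.
> 2. Play the projection $w_t$ of $z_t$ onto $W$, and receive $g_t$.
> 3. Set $\tilde g_t=g_t-(g_t^\top n_t)_+\,n_t$, where $n_t$ is the unit vector along $z_t-w_t$ (zero if $z_t=w_t$).
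> 4. Let $\lambda^t$ minimize $\Phi_t$ with $\lambda_t=1$, frozen weights unchanged, and active weights in $[1/2,3/2]$.
> 5. Set $a_t=\partial_t\Phi_t(\lambda^t)$, the partial derivative in $\lambda_t$.
> 6. Update $m_s(v)\leftarrow\max\{m_s(v),x_s(v,\lambda^t)\}$ for all $s\le t$.

Several ingredients come from earlier work. Exponential bets are standard in parameter-free learning [13], and expanding a moving comparator in a dictionary appears in [14]. The running maximum in $U$ is the insurance device of [15], and step 3 is from [16]. Self-normalized updates controlled by a trace are used for a fixed target in [8]. Freezing is a dual form of withdrawing a metric update once the iterate has moved far away, an idea we attribute to [10].

**Theorem 1.** *Fix any $T$, any feedback with $\|g_t\|\le1$, and any $u_1,\dots,u_T\in W$, not necessarily minimizers. Let $r_t=g_t^\top(u_t-w_t)$ and $L_s=\log(e+\|\Delta_s\|/\delta_s)$. The algorithm in Figure 1 satisfies*

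$$\sum_{t=1}^T(r_t)_+\le3\sum_{t=1}^T(r_t)_-+B_T,\qquad B_T=C\sum_{s=1}^T\Big(\sqrt d\,\delta_s+\|\Delta_s\|\big(\sqrt{dL_s}+L_s\big)\Big). \tag{3}$$

*If $\sigma$ is instead uniform on $\{\pm e_1,\dots,\pm e_d\}$, the same holds with $\sqrt d\,L_s$ in place of $\sqrt{dL_s}+L_s$.*

With the second choice of $\sigma$, round $t$ solves one box-constrained convex program with fewer than $t$ variables and $O(td)$ terms. We assume that it is solved exactly.

**Theorem 2.** *Run the algorithm with $\delta_s=\varepsilon+s^{-2}$.*

*(a) If the minimizers are $(q,\varepsilon)$-slow for some $q\in(1,\infty]$, then either choice of $\sigma$ gives*

$$\mathrm{REGRET}_T\le C_q\sqrt d\,(1+\varepsilon T),$$

*where $C_q$ depends only on $q$.*

*(b) For every $\varepsilon\in[0,1]$ and every path, the spherical choice gives*

$$\mathrm{REGRET}_T\le C\Big(\sqrt d\,(1+\varepsilon T)+P_T\big(\sqrt{dL}+L\big)\Big),\qquad L=\log\Big(e+\frac{2}{\varepsilon+T^{-2}}\Big).$$

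The proofs are in Appendices A and B. Taking $\varepsilon=0$ in (b) requires no knowledge of $T$ or of the path. There are three further consequences.

- **Contextual search.** For a context $x_t$ with $\|x_t\|\le1$, guess $x_t^\top w_t$. The answer "high" or "low" gives a subgradient of $f_t(w)=|x_t^\top(w-u_t)|$. Theorem 2 therefore bounds the total absolute error.

- **Approximate minimizers.** For any path, let $S=\sum_t(f_t(u_t)-\min_W f_t)$. The first inequality in (1) gives $\sum_t(r_t)_-\le S$. Hence $\sum_t(f_t(w_t)-\min_W f_t)\le3S+B_T$.

- **Drifting preferences.** In the model of [1], let the utility in round $t$ be $u_t^\top\phi(x_t,y)$, with $\|u_t\|\le1$ and $\|\phi\|\le R$. Present the object $y_t$ maximizing $w_t^\top\phi(x_t,y)$, and let $G_t$ be its utility shortfall. Suppose the feedback $\bar y_t$ improves utility by at least $\alpha G_t-\xi_t$, with $\xi_t\ge0$. Set $g_t=(\phi(x_t,\bar y_t)-\phi(x_t,y_t))/(2R)$. Then $g_t^\top w_t\le0$, so $2Rr_t\ge\alpha G_t-\xi_t$, and (3) gives
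$$\sum_tG_t\le\frac1\alpha\Big(3\sum_t\xi_t+2RB_T\Big).$$

## 4 Lower Bounds

**Steady drift.** The first bound shows that the factor $\sqrt d$ is the price of seeing only a subgradient.

**Theorem 3.** *For all $d$, $T$, $\varepsilon\in(0,1]$ and $q\in[1,\infty]$,*

$$\mathcal R_q(d,T,\varepsilon)\ge c\min\big\{\sqrt d\,(1+\varepsilon T),\ \sqrt{T(1+\varepsilon T)}\big\}.$$

*This holds even if the functions are fixed in advance and have unique minimizers.*

Projected gradient descent, tuned to a bound $P$ on the path length, has regret $O(\sqrt{T(1+P)})$ [2, Theorem 2]. Every $(q,\varepsilon)$-slow path has $P_T\le\varepsilon T$. Together with Theorems 2(a) and 3, this gives, for every $q>1$,

$$\boxed{\ \mathcal R_q(d,T,\varepsilon)=\Theta_q\Big(\min\big\{\sqrt d\,(1+\varepsilon T),\ \sqrt{T(1+\varepsilon T)}\big\}\Big).\ }$$

**Drift in bursts.** At $q=1$ this formula fails, already on the line.

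**Theorem 4.** *(a) If $1/T\le\varepsilon\le1/16$, then for every $d$,*

$$\mathcal R_1(d,T,\varepsilon)\ge c\,\varepsilon T\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}.$$

*(b) Let $W=[-1,1]$, $A\ge0$ and $K\ge1$. Suppose a deterministic algorithm guarantees $\sum_t(r_t)_+\le A\sum_t(r_t)_-+K(1+P_T)$ for all feedback and all paths over $T$ rounds. Then $K\ge c\log T/\log(A+2)$.*

Part (b) shows that the coefficient of $P_T$ given by Theorem 1 with $\delta_s=s^{-2}$ has the optimal order when $d\le\log T$. The proofs are in Appendices C and D.

## 5 Conclusions

One exact subgradient per round suffices for regret linear in the drift, with no smoothness or curvature. The minimax regret is determined up to constants under a speed limit, and under a bound on any moment $q>1$ of the speed. When only the path length is bounded, we fall short of the exact order: a factor of at most $O(\sqrt{\log(e/\varepsilon)})$ separates the upper and lower bounds.

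## A Proof of Theorem 1

We show that round $t$ raises the potential by at most $a_t$, apart from the new mass $\nu_t$. Frozen rounds repay this amount through the penalty $\pi$. A trace argument bounds the total over the remaining rounds.

We use these elementary facts.

- $U(\cdot,m)$ is convex and continuously differentiable, with $U(0,0)=2$ and $U(x,m)\ge e^{\max\{x,m\}}$.
- The secant slope of $U'(\cdot,m)$ between $x$ and $x'$ lies in $[0,\,4e^{\max\{x,x',m\}}]$.
- Replacing $m$ by $\max\{x,m\}$ changes neither $U$ nor $U'$ at $x$.
- $\pi(1)=0$, $\pi'(1)=-1$, $\pi''=12$, $\pi\ge-1/24$, and $\pi(1/2),\pi(3/2)\ge1$.

Let $m_s^T$ be the running maxima after round $T$, and write $|\nu_s|=\sqrt d\,\delta_s$. Put

$$N=\sum_{s\le T}|\nu_s|,\qquad E=\sum_{s\le T}\int e^{m_s^T(v)}\,d\nu_s,\qquad Q_s=4\kappa^2\int e^{m_s^T(v)}\,vv^\top\,d\nu_s .$$

Then $\sum_s\operatorname{tr}Q_s=4\kappa^2E$.

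**Step 1: one round.** Let $V_t=\Phi_t(\lambda^t)$ and $V_0=0$. We show by induction that

$$a_t\ge0,\qquad V_t\le V_{t-1}+2|\nu_t|+a_t. \tag{4}$$

The earlier $a_i$ are nonnegative, so $\Phi_t$ is convex. Let $\lambda^\circ=(\lambda^{t-1},0)$. Updating the running maxima preserves the value of $U$, and $\pi(1)=0$. Hence

$$\Phi_t(\lambda^\circ)=V_{t-1}+2|\nu_t|.$$

Next, $\partial_i\Phi_t(\lambda^\circ)=0$ for $i=t$ and for every $i$ that is active after round $t-1$:

- For $i=t$, this is the definition of $z_t$.
- For $i=t-1$, the derivative is $a_{t-1}+a_{t-1}\pi'(1)=0$.
- For active $i<t-1$, it equals $\partial_i\Phi_{t-1}(\lambda^{t-1})$. This vanishes because the coordinate was optimized and is interior.

The last two cases use that updating the maxima preserves $U'$.

Let $D=\lambda^t-\lambda^\circ$. It is supported on these coordinates, so $\nabla\Phi_t(\lambda^\circ)^\top D=0$. The point $(\lambda^{t-1},1)$ is feasible in step 4 of the algorithm. First-order optimality of $\lambda^t$ therefore gives $\nabla\Phi_t(\lambda^t)^\top D\le a_t$. By convexity, $V_t-\Phi_t(\lambda^\circ)\le a_t$ and

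$$0\le\big(\nabla\Phi_t(\lambda^t)-\nabla\Phi_t(\lambda^\circ)\big)^\top D\le a_t. \tag{5}$$

This proves (4).

**Step 2: a bound on $a_t$.** Let $J$ be the set of indices $t\le T$ that are still active after round $T$ and have $a_t>0$. We claim that for $t\in J$, and every $y\in\mathbf R^t$ supported on $J$ with $y_t=1$,

$$a_t\le\sum_{s\le t}\theta_s(y)^\top Q_s\,\theta_s(y)+12\sum_{i<t}a_iy_i^2. \tag{6}$$

Use the maxima $m_s$ that appear in $\Phi_t$. Let $h_s(v)$ be the secant slope of $U'(\cdot,m_s(v))$ between $x_s(v,\lambda^\circ)$ and $x_s(v,\lambda^t)$, or zero if these points coincide. Then $0\le h_s(v)\le4e^{m_s^T(v)}$. Define the symmetric positive semidefinite matrix $H$ by

$$y^\top Hy=\kappa^2\sum_{s\le t}\int h_s(v)\,\big(v^\top\theta_s(y)\big)^2\,d\nu_s+12\sum_{i<t}a_iy_i^2 .$$

By construction, $\nabla\Phi_t(\lambda^t)-\nabla\Phi_t(\lambda^\circ)=HD$. So (5) gives $D^\top HD\le a_t$.

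An index $i\in J$ with $i<t$ is active both before and after round $t$, so $(HD)_i=0$. Also $(HD)_t=a_t$. For $y$ as in the claim, Cauchy–Schwarz gives

$$a_t=y^\top HD\le\sqrt{y^\top Hy}\,\sqrt{D^\top HD}\le\sqrt{y^\top Hy}\,\sqrt{a_t}.$$

Thus $a_t\le y^\top Hy$, which implies (6).

**Step 3: summing over $J$.** We use the covariance recursion of the Kalman filter [17]. Set $\Sigma_1=Q_1$ and $\Sigma_{t+1}=\Sigma_t'+Q_{t+1}$. Here $\Sigma_t'=\Sigma_t$ for $t\notin J$, and for $t\in J$,

$$\Sigma_t'=\Sigma_t-\frac{\Sigma_t\tilde g_t\tilde g_t^\top\Sigma_t}{b_t+12a_t},\qquad b_t=\tilde g_t^\top\Sigma_t\tilde g_t .$$

For $t\in J$, minimizing a scalar quadratic shows that

$$x^\top\Sigma_t'x=\min_{\eta\in\mathbf R}\big[(x+\eta\tilde g_t)^\top\Sigma_t(x+\eta\tilde g_t)+12a_t\eta^2\big].$$

By induction, all these matrices are positive semidefinite, and

$$x^\top\Sigma_tx=\min_y\Big[\sum_{s\le t}(x+\theta_s(y))^\top Q_s\,(x+\theta_s(y))+12\sum_{i<t}a_iy_i^2\Big],$$

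where $y\in\mathbf R^{t-1}$ is supported on $J$. Taking $x=\tilde g_t$ and applying (6) gives $a_t\le b_t$ for $t\in J$.

Since $\|\tilde g_t\|\le\|g_t\|\le1$, we have $\|\Sigma_t\tilde g_t\|\ge b_t$. Therefore, for $t\in J$,

$$\operatorname{tr}\Sigma_t-\operatorname{tr}\Sigma_t'=\frac{\|\Sigma_t\tilde g_t\|^2}{b_t+12a_t}\ge\frac{b_t}{13}\ge\frac{a_t}{13}.$$

The trace stays nonnegative and grows only through the $Q_s$. Hence

$$\sum_{t\in J}a_t\le13\sum_s\operatorname{tr}Q_s=52\kappa^2E. \tag{7}$$

**Step 4: all suffix sums at once.** Write $\lambda=\lambda^T$ and $\theta_s=\theta_s(\lambda)$. Let $F$ be the set of frozen indices. The facts about $U$ and $\pi$, followed by (4), give

$$E-\sum_t\lambda_t\tilde g_t^\top z_t+\sum_{t\in F}a_t-\frac1{24}\sum_{t\in J}a_t\ \le\ V_T\ \le\ 2N+\sum_{t\in F}a_t+\sum_{t\in J}a_t .$$

The frozen terms cancel. Apply (7), and note that $\frac{25}{24}\cdot\frac{52}{121}<\frac12$. This yields

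$$\sum_t\lambda_t\tilde g_t^\top z_t\ \ge\ \frac E2-2N\ \ge\ \frac12\sum_s\int e^{\kappa v^\top\theta_s}\,d\nu_s-2N. \tag{8}$$

**Step 5: summation by parts.** We have $\tilde g_t^\top n_t\le0$. Also $n_t^\top(u_t-w_t)\le0$, because $w_t$ is the projection of $z_t$ onto $W$. Hence

$$\tilde g_t^\top(u_t-z_t)\ge\tilde g_t^\top(u_t-w_t)\ge r_t .$$

Moreover, $\sum_t\lambda_t\tilde g_t^\top u_t=\sum_s\theta_s^\top\Delta_s$. Using $\lambda_t\in[1/2,3/2]$ and (8),

$$\frac12\sum_t(r_t)_+-\frac32\sum_t(r_t)_-\ \le\ \sum_t\lambda_tr_t\ \le\ 2N+\sum_s\Big[\theta_s^\top\Delta_s-\frac{\sqrt d\,\delta_s}{2}\int e^{\kappa v^\top\theta_s}\,d\sigma\Big]. \tag{9}$$

**Step 6: bounding each bracket.** Since $\sigma$ is symmetric, every integer $k\ge1$ satisfies

$$\int e^{v^\top x}\,d\sigma\ \ge\ \frac1{(2k)!}\int(v^\top x)^{2k}\,d\sigma\ \ge\ \Big(\frac{\|x\|}{\rho_k}\Big)^{2k},$$

with $\rho_k$ as follows.

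- On the sphere, the middle term equals $\|x\|^{2k}/\big(2^kk!\,d(d+2)\cdots(d+2k-2)\big)$. We take $\rho_k=\sqrt{2k(d+2k)}$.
- On $\{\pm e_i\}$, Jensen's inequality bounds it below by $(\|x\|^2/d)^k/(2k)!$. We take $\rho_k=2k\sqrt d$.

In both cases $\rho_k\le3k\sqrt d$.

Fix $s$. Let $k=\lceil L_s\rceil\le2L_s$ and $\eta=\kappa\|\theta_s\|/\rho_k$. The bracket in (9) is at most

$$X\eta-Y\eta^{2k},\qquad X=11\rho_k\|\Delta_s\|,\quad Y=\tfrac12\sqrt d\,\delta_s .$$

Since $\|\Delta_s\|/\delta_s\le e^k$, we have $X/Y\le66ke^k\le(66e)^{2k-1}$. The expression is therefore nonpositive for $\eta\ge66e$, and it is at most $66eX$ otherwise.

Each bracket is thus at most $C\rho_k\|\Delta_s\|$. Substituting the two values of $\rho_k$ into (9) proves both claims. ∎

## B Proof of Theorem 2

By (1) and Theorem 1, $\mathrm{REGRET}_T\le B_T$. We have $\sum_s\delta_s\le\varepsilon T+2$. Since $\|\Delta_1\|\le1\le\delta_1$, the term $s=1$ is $O(\sqrt d)$.

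For (a), we may assume $q<\infty$, because an $(\infty,\varepsilon)$-slow path is $(2,\varepsilon)$-slow. For either choice of $\sigma$, the coefficient of $\|\Delta_s\|$ is $O(\sqrt d\,L_s)$. For $q>1$ and $x\ge0$, we have $x\log(e+x)\le C_q'(1+x^q)$. Taking $x=\|\Delta_s\|/\varepsilon$ gives

$$\sum_{s=2}^T\|\Delta_s\|L_s\le C_q'\,\varepsilon\sum_{s=2}^T\Big(1+\frac{\|\Delta_s\|^q}{\varepsilon^q}\Big)\le2C_q'\,\varepsilon T .$$

For (b), the bounds $\|\Delta_s\|\le2$ and $\delta_s\ge\varepsilon+T^{-2}$ give $L_s\le L$. ∎

## C Proof of Theorem 3

Write $w[i]$ for the $i$-th coordinate of $w$. Let $\zeta_t$, for $t\in\mathbf Z$, be independent and uniform on $[-1,1]$.

**A moving target.** Put $k=\min\{d,\lfloor2/\varepsilon\rfloor\}$ and $h=\varepsilon\sqrt k/2$. Let $i(t)\in\{1,\dots,k\}$ be congruent to $t$ modulo $k$. Set $u_t[i(t)]=h\zeta_t$, and interpolate each of the first $k$ coordinates linearly between these times. The other coordinates are zero. Then

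$$\|u_t\|\le h\sqrt k\le1,\qquad\|u_t-u_{t-1}\|\le\sqrt k\cdot\frac{2h}{k}=\varepsilon .$$

The path is therefore $(q,\varepsilon)$-slow for every $q$.

First run the learner on the losses $\ell_t(w)=|w[i(t)]-h\zeta_t|$. Its point $w_t$ is independent of $\zeta_t$, so each round costs at least $h/2$ in expectation.

To make the minimizer unique, use $f_t(w)=\max\{\ell_t(w),\gamma\|w-u_t\|\}$ with a small $\gamma>0$. The two runs coincide unless $\ell_t(w_t)\le2\gamma$ in some round of the first run. That event has probability at most $2\gamma T/h$, and the total loss is at most $2T$. For small enough $\gamma$, the expected regret is thus at least

$$\frac{Th}{4}\ \ge\ \frac T8\min\{\varepsilon\sqrt d,\sqrt\varepsilon\}.$$

This proves the theorem when $\varepsilon T\ge1$.

**A fixed target.** Take $k=\min\{d,T\}$, $h=1/\sqrt k$, and $u_t=h\sum_{i\le k}\zeta_ie_i$ for all $t$. Use the same losses in the first $k$ rounds, and $\|w-u_t\|$ afterwards. The same argument gives regret at least $\sqrt k/4$. This proves the theorem when $\varepsilon T\le1$. ∎

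## D Proof of Theorem 4

**Part (a).** Take $d=1$ and $f_t(w)=|w-u_t|$. The feedback is $+1$ if $w_t<u_t$ and $-1$ otherwise. For larger $d$, add the norm of the remaining coordinates and divide by $\sqrt2$. This reveals nothing more about $u_t$.

Let $P=\varepsilon T\ge1$. Let $n\ge1$ be the largest integer with $(n^2+1)^{4n}\le1/\varepsilon$, so that $n\ge c\log(1/\varepsilon)/\log\log(1/\varepsilon)$. Put $\Gamma=n^2+1$ and $\beta=\Gamma^{-4n}/4$.

An *episode* consists of $n$ rounds with the target at a fixed, independently drawn height. The height is $\beta\Gamma^j$ with probability $\Gamma^{-j}$ for $j=1,\dots,4n$, and zero otherwise. It is at most $1/4$ and has mean $4n\beta$.

We claim that an episode costs at least $n^2\beta$ in expectation. Fix the earlier history and the learner's random seed. Let $p_1,\dots,p_n$ be its plays when every answer in the episode is $+1$. Put $y_0=\beta$ and $y_i=\max\{y_{i-1},p_i\}$. Whenever the height exceeds $y_{i-1}$, the learner's $i$-th play is $p_i$. There are two cases.

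- Suppose $y_i\le\Gamma^2y_{i-1}$ for all $i$. Then $y_n\le\beta\Gamma^{2n}$. For each of the $2n$ heights with $j>2n$, every round costs at least half the height. The expected cost is at least $2n\cdot n\beta/2=n^2\beta$.
- Otherwise, let $i$ be the first index with $y_i>\Gamma^2y_{i-1}$. Some height $\beta\Gamma^j$ lies in $(y_{i-1},\Gamma y_{i-1}]$. At that height, round $i$ costs at least $(\Gamma-1)\beta\Gamma^j$. The expected cost is at least $(\Gamma-1)\beta=n^2\beta$.

Schedule $M=\lfloor P/(32n\beta)\rfloor$ episodes. The choice of $n$ gives $Mn\le T$, and $P\ge1$ gives $M\ge P/(64n\beta)$. Run an episode only if the heights drawn for earlier episodes sum to at most $P/4$. At all other times keep the target at zero.

The path length is at most $2(P/4+1/4)\le P$. The expected sum of all heights is at most $P/8$, so Markov's inequality shows that each episode runs with probability at least $1/2$. The expected regret is therefore at least $Mn^2\beta/2\ge Pn/128$.

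**Part (b).** Let $n=\lceil4K\rceil+2$ and $\beta=\frac12(A+2)^{-n}$. An episode starts with $y=\beta$ and lasts at most $n$ rounds. If the learner plays $w>(A+1)y$, answer $-1$ and end the episode. Otherwise answer $+1$ and add $w_+$ to $y$.

- If the episode ends with the answer $-1$, take $u_t=0$ throughout it. Then $\sum(r_t)_-\le y$ and $\sum(r_t)_+\ge(A+1)y$ over the episode.
- Otherwise all $n$ plays are at most $\beta(A+2)^n=1/2$. Take $u_t=1$ throughout it. This adds at most $2$ to the path length, while $\sum(r_t)_-=0$ and $\sum(r_t)_+\ge n/2\ge2K+1$.

In both cases the episode contributes at least $\beta$ to $\sum(r_t)_+-A\sum(r_t)_--KP_T$. Run $\lfloor T/n\rfloor$ episodes, and use $g_t=u_t=0$ afterwards. The assumed guarantee gives $\beta\lfloor T/n\rfloor\le K$. Hence $T\le n\big(2K(A+2)^n+1\big)\le(A+2)^{CK}$, which is the claim. ∎
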